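# Noisy matrix decomposition without the spikiness constraint: Sharp rates for principal component pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Negahban and Wainwright showed that a low-rank matrix with bounded entries can be separated from a sparse matrix at the minimax rate. Their estimator adds a "spikiness" constraint to the usual nuclear plus $\ell_1$ program. We determine what the usual program achieves, over the same class, without that constraint. Suppose that the matrices are $d\times d$, the rank is $r$, a fraction $\epsilon\ge 1/d$ of the entries is corrupted, and the noise level is at most the entry bound. Under optimal tuning, the normalized worst-case squared error has order $\min\{1,(r^2\epsilon)^{1/3}\}$, whereas the corruption costs the constrained estimator only $\epsilon$. Two further regimes appear below $\epsilon=1/d$, and for columnwise corruption the rate is $\min\{1,(r\epsilon)^{1/2}\}$. The upper bounds require no incoherence. For entrywise corruption they follow from a deterministic inequality that interpolates between approximate recovery under spikiness and exact recovery under incoherence. The lower bounds hold for every noise realization, every data-dependent tuning, and every loss that depends on the sum of the components. We also show that no other unitarily invariant norm can replace the constraint.

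## 1 Introduction

This paper concerns the standard convex method for splitting a noisy matrix into a low-rank part and a sparse part. One observes
$$Y=\Theta^\star+\Gamma^\star+W\in\mathbb R^{d\times d},\tag{1}$$
where $\Theta^\star$ has rank at most $r$, the matrix $\Gamma^\star$ has at most $s$ non-zero entries or columns, and $W$ is noise. One then solves
$$\min_{\Theta,\Gamma}\Big\{\tfrac12\|Y-\Theta-\Gamma\|_F^2+\lambda\|\Theta\|_N+\mu\,\mathcal R(\Gamma)\Big\}.\tag{2}$$
When $\mathcal R$ is the elementwise $\ell_1$-norm, this is the penalized form of principal component pursuit [3, 4, 17]. When $\mathcal R$ is the columnwise $(2,1)$-norm, it is outlier pursuit [15].

The theory of this problem has two branches. The first studies program (2) and its noiseless limit, assuming that the singular vectors of $\Theta^\star$ are incoherent [3, 4, 6, 8, 15, 17]. The second was initiated by Agarwal, Negahban and Wainwright [1], following work on matrix completion [11]. It assumes only a spikiness bound such as $\|\Theta^\star\|_\infty\le\alpha/d$, but it changes the estimator by imposing this bound as a constraint. Later extensions retain constraints of this kind (e.g., [9]).

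The paper [1] introduces program (2) and then passes to the constrained version. It leaves open whether the constraint is needed by the estimator or only by the proof. We therefore ask: *how accurate is program (2) itself when $\Theta^\star$ satisfies only a spikiness bound?*

We answer this question up to universal constants when the noise level is at most $\alpha/d$. The table gives the worst-case squared error in units of $\alpha^2$. Here $\epsilon$ is the corrupted fraction of entries or columns, and noise terms are omitted from the first row.

| | Entries, $\epsilon\ge1/d$ | Columns |
|---|---|---|
| With the constraint [1] | $\epsilon$ | $\epsilon$ |
| Without it, optimally tuned | $\min\{1,(r^2\epsilon)^{1/3}\}$ | $\min\{1,(r\epsilon)^{1/2}\}$ |

Thus the unconstrained program is consistent without incoherence over a wide range of $(r,s)$. We know of no earlier guarantee of this type. It is nonetheless polynomially suboptimal, even at rank three. Replacing the nuclear norm by another unitarily invariant norm cannot bring the error below order $\epsilon^{1/2}$.

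Neither of the usual proof methods applies to the upper bound. The true pair need not have a dual certificate, and the estimate can be far more spiky than the data. We work instead with the certificate of the *estimate*, one row or column at a time.

The rest of the paper proceeds as follows. Section 2 defines the estimators and illustrates their two sources of error. Section 3 states the upper bounds, compares them with past work, and gives matching lower bounds. Section 4 contains the proofs, with two lemmas deferred to the appendices. Section 5 discusses what remains open.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_N$ for the Frobenius, operator and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are elementwise. The norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean norms of the columns. A *line* is a row or a column, and $M_\ell$ is the vector of entries of $M$ on line $\ell$, so that $\sum_\ell\|M_\ell\|_2^2=2\|M\|_F^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

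## 2 Convex relaxations without a spikiness constraint

### 2.1 Matrix classes

We use the two families of [1], with $r,s\ge1$:
$$\begin{aligned}
\mathcal F_{\rm sp}(r,s,\alpha)&=\{(\Theta,\Gamma):\operatorname{rank}\Theta\le r,\ \|\Theta\|_\infty\le\alpha/d,\ \Gamma\text{ has at most $s$ non-zero entries}\},\\
\mathcal F_{\rm col}(r,s,\alpha)&=\{(\Theta,\Gamma):\operatorname{rank}\Theta\le r,\ \|\Theta\|_{2,\infty}\le\alpha/\sqrt d,\ \Gamma\text{ has at most $s$ non-zero columns}\}.
\end{aligned}$$
The error of an estimate is
$$e^2=\|\widehat\Theta-\Theta^\star\|_F^2+\|\widehat\Gamma-\Gamma^\star\|_F^2 .$$
By *Gaussian noise of level $\nu$* we mean that $W$ has i.i.d. $N(0,\nu^2/d^2)$ entries. For such noise, Corollaries 2 and 6 of [1] show that the constrained estimators satisfy, with high probability,
$$e^2\lesssim\nu^2\Big(\frac rd+\frac{s\log d}{d^2}\Big)+\alpha^2\frac s{d^2}
\qquad\text{and}\qquad e^2\lesssim\nu^2\frac{r+s}d+\alpha^2\frac sd\tag{3}$$
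over $\mathcal F_{\rm sp}$ and $\mathcal F_{\rm col}$, respectively.

### 2.2 Balanced pairs

For $\lambda,\mu>0$, write $\tau=\lambda/\mu$. The noiseless form of program (2) is
$$\min_{\Theta,\Gamma}\big\{\tau\|\Theta\|_N+\mathcal R(\Gamma)\big\}\quad\text{subject to}\quad\Theta+\Gamma=Y.\tag{4}$$

**Definition 1.** A pair $(\widehat\Theta,\widehat\Gamma)$ is *$\tau$-balanced* if there is a matrix $Z$, called a *certificate*, such that $Z\in\partial\|\widehat\Theta\|_N$ and $\tau Z\in\partial\mathcal R(\widehat\Gamma)$.

Equivalently, the pair minimizes $\tau\|\Theta\|_N+\mathcal R(\Gamma)$ among all decompositions of its own sum. Hence every solution of (2) or (4) is $\tau$-balanced. This remains true when the squared loss is replaced by any function of $\Theta+\Gamma$. In particular, it covers general observation operators [1], residual constraints [17] and the square-root loss [16]. For program (2), the optimality conditions give the certificate
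$$Z=(Y-\widehat\Theta-\widehat\Gamma)/\lambda.\tag{5}$$

### 2.3 Some examples

Two examples with $\mathcal R=\|\cdot\|_1$ show why no value of $\tau$ works well. Their error bounds follow from Lemma 3, by the calculations in Section 4.4. Put $a=\alpha/d$.

**Example 1 (A large $\tau$ creates outliers).** Let $x$ and $u$ be the normalized indicators of disjoint sets of sizes $m$ and $n$, where $m\le n\asymp d$. Set
$$\Theta^\star=\beta\,(2xu^T+2ux^T+3uu^T),\qquad\beta=a\sqrt{mn}/3.$$
This matrix has rank two and entries at most $a$. Its polar factor $O$ satisfies $x^TOx=-3/5$. For $\tau=2m$, however, every certificate has $|x^TZx|\le1/2$. The mismatch forces
$$\|\widehat\Theta-\Theta^\star\|_F^2\gtrsim\beta^2\asymp\alpha^2\tau/d.$$

Now apply program (4) to the clean data $Y=\Theta^\star$. Optimality gives $\|\widehat\Gamma\|_1\le\tau\|Y\|_N=5\tau\beta$, and so
$$\|\widehat\Gamma\|_\infty\ge\|\widehat\Gamma\|_F^2/\|\widehat\Gamma\|_1\gtrsim a\sqrt{d/\tau}.$$
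When $\tau\ll d$, the program reports outliers far larger than any entry of the data. ♣

**Example 2 (A small $\tau$ lets outliers through).** Let $\Gamma^\star$ equal a large constant on $s/d\le d/2$ full columns. Let $\Theta^\star$ equal zero on those columns and $a$ elsewhere. Any reasonably accurate balanced pair has certificate $1/\tau$ on the corrupted entries, where the polar factor of $\Theta^\star$ vanishes. This forces a squared error of order at least $\alpha^2s/\tau^2$. ♣

Minimizing $\tau/d+s/\tau^2$ over $\tau$ gives $(s/d^2)^{1/3}$. The main work below is to show that nothing worse can happen.

## 3 Main results and their consequences

The rates are expressed through
$$\psi_{\rm sp}=\min\Big\{1,\ \frac{r\sqrt s+(r^2s\min\{s,d\})^{1/3}}d\Big\},\qquad
\psi_{\rm col}=\min\Big\{1,\sqrt{\frac{rs}d}\Big\}.\tag{6}$$

### 3.1 Results for $\ell_1$-norm regularization

Let $k_\ell$ be the number of non-zero entries of $\Gamma^\star$ on line $\ell$. Given $\tau$ and a constant $c_0$, call the line *heavy* if $k_\ell>c_0\tau$.

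The first result allows an incoherent part of $\Theta^\star$ to be removed at no cost. For orthogonal projections $\Pi_1,\Pi_2$ on $\mathbb R^d$, define:

- $\chi$, the largest diagonal entry of $\Pi_1$ or $\Pi_2$;
- $b$, the largest Euclidean norm of a row of $(I-\Pi_1)\Theta^\star$ or a column of $\Theta^\star(I-\Pi_2)$.

The choice $\Pi_1=\Pi_2=0$ gives $\chi=0$, and it gives $b\le\alpha/\sqrt d$ on $\mathcal F_{\rm sp}$. Finally, let $\delta_\mu$ be the Frobenius distance from $W$ to the ball of radius $\mu$ in the dual norm of $\mathcal R$. For the $\ell_1$-norm, $\delta_\mu^2=\sum_{ij}(|W_{ij}|-\mu)_+^2$.

**Theorem 1.** *There are universal constants $c_0\in(0,1)$ and $c_1$ with the following property. Let $\Theta^\star$ have rank at most $r$, and let $\Gamma^\star$ have at most $s$ non-zero entries. Suppose that $\tau\ge1$ and $\Pi_1,\Pi_2$ satisfy*
$$\sum_{\ell\ {\rm heavy}}k_\ell\le c_0\tau^2\qquad\text{and}\qquad\chi\max\{\tau,\max_\ell k_\ell\}\le c_0.\tag{7}$$
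*If $\lambda\ge\sqrt\tau\,\|W\|_{\rm op}$ and $\mu=\lambda/\tau$, then every solution of (2) with $\mathcal R=\|\cdot\|_1$ satisfies*
$$e^2\le c_1\big\{\lambda^2r+\mu^2s+\delta_\mu^2\big\}+c_1b^2\Big\{r\tau+\frac1{\tau^2}\sum_{\ell\ {\rm heavy}}k_\ell^2\Big\}.\tag{8}$$
*If $W=0$, every solution of (4) satisfies the same bound without the first group of terms.*

**Interpretation of the terms.** The first group is the usual cost of noise and shrinkage. The term $b^2r\tau$ accounts for the spurious outliers of Example 1, and the last term for the leakage of Example 2. The theorem is deterministic. It places no condition on the singular values of $\Theta^\star$ beyond what $b$ implies, and none on the signs or magnitudes of $\Gamma^\star$.

#### 3.1.1 Results for stochastic noise matrices

**Corollary 1.** *Let $(\Theta^\star,\Gamma^\star)\in\mathcal F_{\rm sp}(r,s,\alpha)$, with Gaussian noise of level $\nu>0$. Take $\tau\ge\sqrt{2s/c_0}$, $\lambda=3\nu\sqrt{\tau/d}$ and $\mu=\lambda/\tau$. With probability at least $1-2\exp(-d/2)$, every solution of (2) satisfies*
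$$e^2\lesssim(\alpha^2+\nu^2)\frac{r\tau}d+\alpha^2\,\frac{s\min\{s,d\}}{d\tau^2}.\tag{9}$$
*If $\nu\le\alpha$, some choice of $(\lambda,\mu)$ depending only on $(r,s,d,\nu)$ gives $e^2\lesssim\alpha^2\psi_{\rm sp}$ with the same probability.*

**Remarks.** The quantity $\psi_{\rm sp}$ tends to zero exactly when $r^2s/d^2$ does. In the range $r^2s\le d^2$ there are three regimes.

| Range | Choice of $\tau$, up to a constant | Order of $\psi_{\rm sp}$ |
|---|---|---|
| $s\le r^2$ | $\sqrt s$ | $r\sqrt s/d$ |
| $r^2\le s\le d$ | $(s^2/r)^{1/3}$ | $(rs)^{2/3}/d$ |
| $s\ge d$ | $(sd/r)^{1/3}$ | $(r^2s/d^2)^{1/3}$ |

#### 3.1.2 Results for evenly spread corruption

When the corruptions are spread over the lines, a smaller $\tau$ is allowed and the leakage term disappears.

**Corollary 2.** *Suppose that $W=0$ and that $\Gamma^\star$ has at most $k\ge1$ non-zero entries on each line. Take $\tau=k/c_0$. For any projections with $\chi\le c_0^2/k$, every solution of (4) satisfies*
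$$e^2\lesssim b^2rk.$$
*In particular, $e^2\lesssim\alpha^2rk/d$ whenever $\|\Theta^\star\|_\infty\le\alpha/d$.*

This follows directly from Theorem 1, since no line is heavy.

#### 3.1.3 Comparison to past work

Take $\Pi_1$ and $\Pi_2$ to project onto the column and row spaces of $\Theta^\star$. Then $b=0$, and Corollary 2 gives exact recovery when $k\chi$ is a small constant. This special case is due to Hsu, Kakade and Zhang [8], who sharpened the condition of Chandrasekaran et al. [4]. Corollary 2 continues to apply when only some of the singular vectors are incoherent, or none are. The error then depends only on the remaining part of $\Theta^\star$, however large the incoherent part may be.

Chen, Fan, Ma and Yan [6] analyze program (2) under incoherence, with random outlier locations and signs. They prove entrywise error bounds, and interpret them as showing that the program controls spikiness implicitly. Example 1 shows that such control can fail once incoherence is dropped.

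Two negative results are related to ours. Chen [5] shows, under the planted clique conjecture, that efficient *exact* decomposition requires a joint incoherence condition. Tanner, Thompson and Vary [13] show that the set of low-rank plus sparse matrices is not closed, so that the non-convex fitting problem can be ill-posed. Neither result determines the approximate recovery rate of (2).

### 3.2 Results for $\|\cdot\|_{2,1}$ regularization

**Theorem 2.** *Let $(\Theta^\star,\Gamma^\star)\in\mathcal F_{\rm col}(r,s,\alpha)$. Suppose that $\lambda\ge\|W\|_{\rm op}$, $\mu\ge\|W\|_{2,\infty}$ and $\tau=\lambda/\mu\ge2\sqrt s$. Then every solution of (2) with $\mathcal R=\|\cdot\|_{2,1}$ satisfies*
$$e^2\lesssim\lambda^2r+\mu^2s+\alpha^2\Big(\frac{r\tau^2}d+\frac s{\tau^2}\Big).\tag{10}$$
*If $W=0$, every solution of (4) satisfies the same bound without the first two terms.*

**Corollary 3.** *For Gaussian noise of level $0<\nu\le\alpha$, some choice of $(\lambda,\mu)$ depending only on $(r,s,d,\nu)$ gives $e^2\lesssim\alpha^2\psi_{\rm col}$ on $\mathcal F_{\rm col}(r,s,\alpha)$, with probability at least $1-\exp(-d/2)$.*

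### 3.3 Lower bounds

Each class contains a pair that is far from *every* balanced pair.

**Theorem 3.** *Let $d\ge16$ and $3\le r\le d$. In each case below there is a single pair $(\Theta^\star,\Gamma^\star)$ such that the stated bound holds for all $\tau>0$ and all $\tau$-balanced pairs $(\widehat\Theta,\widehat\Gamma)$.*

*(a) For $\mathcal R=\|\cdot\|_1$ and $4\le s\le d^2$, the pair lies in $\mathcal F_{\rm sp}(r,s,\alpha)$ and $e^2\gtrsim\alpha^2\psi_{\rm sp}$.*

*(b) For $\mathcal R=\|\cdot\|_1$ and $2\le k\le d$, the pair lies in $\mathcal F_{\rm sp}(r,k^2,\alpha)$, has at most $k$ corruptions on each line, and $e^2\gtrsim\alpha^2\min\{1,rk/d\}$.*

*(c) For $\mathcal R=\|\cdot\|_{2,1}$ and $1\le s\le d$, the pair lies in $\mathcal F_{\rm col}(r,s,\alpha)$ and $e^2\gtrsim\alpha^2\psi_{\rm col}$.*

**Remarks.** The theorem does not mention the data. It therefore holds for every noise realization, even if an oracle that knows $(\Theta^\star,\Gamma^\star)$ chooses $(\lambda,\mu)$. Together with Corollaries 1 and 3, it shows that the optimally tuned program (2) has worst-case error of order exactly $\alpha^2\psi_{\rm sp}$ or $\alpha^2\psi_{\rm col}$ when $\nu\le\alpha$.

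For instance, take $\alpha=\nu=1$ and $s=d$ corrupted entries. At rank three, the constrained error (3) is $O(d^{-1}\log d)$, while the unconstrained error has order $d^{-1/3}$. At rank $\sqrt d$, the constrained error is $O(d^{-1/2})$, while the unconstrained program is inconsistent.

There is also a consequence for the two-step method of [1, Proposition 1]. That method is one sweep of blockwise coordinate descent on (2), and it attains the first rate in (3). By Theorem 3, solving (2) to optimality loses this guarantee.

### 3.4 Other pairs of norms

One might hope to avoid the constraint by changing the penalties. Consider the noiseless program
$$\min_{\Theta,\Gamma}\big\{\mathcal N(\Theta)+\mathcal R(\Gamma)\big\}\quad\text{subject to}\quad\Theta+\Gamma=\Theta^\star+\Gamma^\star.\tag{11}$$

**Theorem 4.** *(a) Let $\mathcal N$ be any unitarily invariant norm, and let $\mathcal R$ be any norm invariant under column permutations. For each integer $1\le h\le d/2$, there are a rank-one $\Theta^\star$ with $\|\Theta^\star\|_\infty\le\alpha/d$ and a matrix $\Gamma^\star$ supported on $h$ columns such that every solution of (11) satisfies*
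$$\|\widehat\Theta-\Theta^\star\|_F^2\ge\frac{\alpha^2}{128}\sqrt{\frac hd}.$$

*(b) For $s\le d^2$, take $\mathcal N=(2d\sqrt s)^{1/2}\|\cdot\|_F$ and $\mathcal R=\|\cdot\|_1$. On $\mathcal F_{\rm sp}(r,s,\alpha)$, every solution of (11) satisfies $\|\widehat\Theta-\Theta^\star\|_F^2\le6\alpha^2\sqrt s/d$.*

For $d\le s\le d^2/2$, apply part (a) with $h=\lfloor s/d\rfloor$. The best noiseless rate over all such pairs of norms is then $\alpha^2\epsilon^{1/2}$, where $\epsilon=s/d^2$. The Frobenius norm attains it, and the nuclear norm paired with $\ell_1$ does not.

## 4 Proofs

Throughout, $Z$ is a certificate for $(\widehat\Theta,\widehat\Gamma)$, chosen as in (5) for program (2). We write
$$\Delta=\widehat\Theta-\Theta^\star,\qquad D=\Gamma^\star-\widehat\Gamma,\qquad R=\Delta-D.$$
Thus $R$ is the error in the fitted sum, and
$$e^2\le3\|D\|_F^2+2\|R\|_F^2.\tag{12}$$
For program (4) with $W=0$, we have $R=0$.

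Let $\widehat\Theta=\widehat U\widehat\Sigma\widehat V^T$ be a compact singular value decomposition. The standard description of the subdifferential [14] gives $\|Z\|_{\rm op}\le1$, $Z\widehat V=\widehat U$ and $Z^T\widehat U=\widehat V$. Consequently,
$$P:=\widehat\Theta Z^T=\widehat U\widehat\Sigma\widehat U^T\succeq0,\qquad
Q:=Z^T\widehat\Theta=\widehat V\widehat\Sigma\widehat V^T\succeq0,\qquad\widehat\Theta=PZ.\tag{13}$$
By the Cauchy–Schwarz inequality,
$$(x^T\widehat\Theta y)^2\le(x^TPx)(y^TQy)\qquad\text{for all }x,y.\tag{14}$$
This is the inequality behind the semidefinite representation of the nuclear norm [12].

### 4.1 Proof of Theorem 1

Put $A=I-\Pi_1$ and $B=I-\Pi_2$. Define $p_\ell=(APA)_{ii}$ when $\ell$ is row $i$, and $p_\ell=(BQB)_{jj}$ when $\ell$ is column $j$. These numbers are non-negative. Also set
$$t_\ell=p_\ell+\frac{\|D_\ell\|_1}\tau,\qquad\xi_\ell=\|D_\ell\|_2,\qquad K=\frac1{\tau^2}\sum_{\ell\ {\rm heavy}}k_\ell^2 .$$
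Note that $\sum_\ell\xi_\ell^2=2\|D\|_F^2\le2e^2$.

By (14), the numbers $p_\ell$ control the entries of $A\widehat\Theta B$. The first lemma bounds $p_\ell$ and $\|D_\ell\|_1$ together, and it takes the place of the spikiness constraint.

**Lemma 1.** *Under the conditions of Theorem 1, there are numbers $g_\ell\ge0$ such that*
$$t_\ell\le g_\ell+\frac{2\sqrt{k_\ell}\,\xi_\ell}\tau\quad\text{for every line }\ell,\tag{15}$$
*and*
$$G:=\tau\sum_\ell g_\ell^2\le6b^2r\tau+24c_0e^2+6\|R\|_F^2.\tag{16}$$

The second lemma is a standard bound on the fitted sum.

**Lemma 2.** *For either regularizer, if $\lambda\ge\|W\|_{\rm op}$, then every solution of (2) satisfies*
$$\|R\|_F^2\le2\big(2\lambda\sqrt{2r}+2\mu\sqrt s+\delta_\mu\big)\,e.$$

See Appendices A and B for the proofs.

Let $T=A\widehat\Theta B$ and $M=A\Theta^\star B$. Since $T=M+ADB+ARB$,
$$\|D\|_F^2\le\sum_{i,j}|D_{ij}|\big(|T_{ij}|+|M_{ij}|\big)+\|D\|_F\|R\|_F+\langle D,D-ADB\rangle.\tag{17}$$
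Call a line *exceptional* if it is heavy and $g_\ell<2\sqrt{k_\ell}\,\xi_\ell/\tau$. Call it *regular* otherwise. We split the sum in (17) accordingly.

**Entries whose row and column are both regular.** By (15), a regular line satisfies either $t_\ell\le2g_\ell$ or $t_\ell\le g_\ell+2\sqrt{c_0/\tau}\,\xi_\ell$. Hence
$$\tau\sum_{\ell\ {\rm regular}}t_\ell^2\le8G+16c_0e^2.$$
By (14), $|T_{ij}|$ is at most the average of $p_\ell$ over the two lines through $(i,j)$.

The same reasoning applies to $M$ with its polar factor $Z^\circ$. It shows that $|M_{ij}|$ is at most the average of $p_\ell^\circ=\langle M_\ell,Z^\circ_\ell\rangle\ge0$ over those two lines. Every line of $M$ has norm at most $b$, and $\|Z^\circ\|_F^2\le r$. Therefore $\sum_\ell(p_\ell^\circ)^2\le2b^2r$.

These entries thus contribute at most
$$\frac12\sum_{\ell\ {\rm regular}}(p_\ell+p^\circ_\ell)\|D_\ell\|_1
\le\frac\tau2\sum_{\ell\ {\rm regular}}(t_\ell+p_\ell^\circ)\,t_\ell
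\le8G+16c_0e^2+b^2r\tau.\tag{18}$$

**Entries on an exceptional line.** Let $\ell$ be an exceptional row, say row $i$. Columns are handled by transposition. By (15),
$$p_\ell\le4\sqrt{k_\ell}\,\xi_\ell/\tau\qquad\text{and}\qquad\|D_\ell\|_1\le4\sqrt{k_\ell}\,\xi_\ell.$$
Choose $y_j=\pm|D_{ij}|$ so that $T_{ij}y_j\ge0$. The columns of $\Theta^\star B$ have norm at most $b$, so
$$y^TBQBy=\langle ZBy,\widehat\Theta By\rangle\le\|y\|_2\big(b\|y\|_1+\|\Delta\|_F\|y\|_2\big)\le\xi_\ell^2\big(4b\sqrt{k_\ell}+e\big).$$
Apply (14) to the vectors $A\mathbf e_i$ and $By$, where $\mathbf e_i$ is the $i$th basis vector. This gives
$$\sum_j|D_{ij}||T_{ij}|\le\xi_\ell^{3/2}\omega_\ell^{1/2},\qquad\text{where}\quad\omega_\ell=\frac{16bk_\ell+4\sqrt{k_\ell}\,e}\tau.$$

Considering the cases $\omega\le\xi/256$ and $\omega>\xi/256$ shows that $\xi^{3/2}\omega^{1/2}\le\xi^2/16+16^3\omega^2$. In addition,
$$\sum_j|D_{ij}||M_{ij}|\le b\xi_\ell\le\xi_\ell^2/16+4b^2.$$
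The first condition in (7) gives $\sum_{\rm heavy}\omega_\ell^2\le512b^2K+32c_0e^2$. There are at most $K/c_0^2$ heavy lines. The exceptional lines therefore contribute at most
$$\tfrac14\|D\|_F^2+16^3\big(512b^2K+32c_0e^2\big)+4b^2K/c_0^2.\tag{19}$$

**The remaining terms.** We have $\|D\|_F\|R\|_F\le\frac14\|D\|_F^2+\|R\|_F^2$. Each column of $\Pi_1$ or $\Pi_2$ has norm at most $\sqrt\chi$, so both projections satisfy $\|\Pi x\|_2\le\sqrt\chi\,\|x\|_1$. Using (15) and the second condition in (7),
$$\langle D,D-ADB\rangle\le\|\Pi_1D\|_F^2+\|D\Pi_2\|_F^2\le\chi\sum_\ell\|D_\ell\|_1^2\le2c_0G+16c_0e^2.\tag{20}$$

Substitute (18)–(20) into (17), and move $\frac12\|D\|_F^2$ to the left. With (12) and (16), we obtain
$$e^2\le C\big\{b^2r\tau+c_0^{-2}b^2K+\|R\|_F^2\big\}+Cc_0e^2,$$
where the numerical constant $C\ge1$ does not depend on $c_0\in(0,1)$. Taking $c_0=1/(2C)$ yields
$$e^2\lesssim b^2(r\tau+K)+\|R\|_F^2.$$
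This proves the claim for program (4). For program (2), insert Lemma 2 and solve the resulting quadratic inequality in $e$. ∎

### 4.2 Proof of Theorem 2

Put $b=\alpha/\sqrt d$. Let $J$ index the non-zero columns of $\Gamma^\star$, and let $U$ be an orthonormal basis of the column space of $\Theta^\star$. Subscripts here denote columns. Every column of $Z$ has norm at most $1/\tau$.

For $j\notin J$ we have $D_j=-\widehat\Gamma_j$, so $\langle Z_j,D_j\rangle=-\|D_j\|_2/\tau$. By (13),
$$0\le Q_{jj}=\langle Z_j,\Theta^\star_j+D_j+R_j\rangle\le b\|U^TZ_j\|_2-\frac{\|D_j\|_2}\tau+\frac{\|R_j\|_2}\tau.$$
Since $\|U^TZ\|_F\le\sqrt r$, it follows that
$$\|D_{J^c}\|_F\le\tau b\sqrt r+\|R\|_F.$$

On the remaining columns, (13) gives $\widehat\Theta_J=PZ_J$. Here $\|Z_J\|_F\le\sqrt s/\tau$ and $\|P\|_{\rm op}=\|\widehat\Theta\|_{\rm op}\le\alpha+\|D\|_F+\|R\|_F$. Therefore
$$\|D_J\|_F\le\frac{\sqrt s}\tau\big(\alpha+\|D\|_F+\|R\|_F\big)+b\sqrt s+\|R\|_F.$$
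Add the two bounds and use $\sqrt s/\tau\le1/2$. With (12), this gives
$$e^2\lesssim b^2r\tau^2+\alpha^2s/\tau^2+\|R\|_F^2.$$
We conclude by Lemma 2 as before, now with $\delta_\mu=0$. ∎

### 4.3 Proof of Corollaries 1 and 3

With probability at least $1-\exp(-d/2)$ we have $\|W\|_{\rm op}\le3\nu/\sqrt d$; see [7]. We work on this event.

**Elementwise sparsity.** Apply Theorem 1 with $\Pi_1=\Pi_2=0$. Condition (7) holds because $\sum_\ell k_\ell\le2s\le c_0\tau^2$. Moreover,
$$\sum_\ell k_\ell^2\le2s\min\{s,d\}\qquad\text{and}\qquad\mu^2s\le\lambda^2=9\nu^2\tau/d.$$
Since $(|w|-\mu)_+\le w^2/\mu$, we have $\mathbb E\,\delta_\mu^2\le3\nu^4/(d^2\mu^2)=\nu^2\tau/(3d)$. The map $W\mapsto\delta_\mu$ is 1-Lipschitz. By Gaussian concentration [10], $\delta_\mu\le2\nu\sqrt{\tau/d}$ with probability at least $1-\exp(-d/2)$. This proves (9).

When $\nu\le\alpha$ and $\psi_{\rm sp}<1$, the rate $\alpha^2\psi_{\rm sp}$ follows by choosing
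$$\tau=\sqrt{2/c_0}\,\max\big\{\sqrt s,\ (s\min\{s,d\}/r)^{1/3}\big\}.$$

**Columnwise sparsity.** When $rs<d$, apply Theorem 2 with $\mu=3\nu/\sqrt d$ and $\tau=2(sd/r)^{1/4}\ge2\sqrt s$. Its noise conditions hold because $\|W\|_{2,\infty}\le\|W\|_{\rm op}\le\mu\le\lambda$. Each term of (10) is then at most a constant times $\alpha^2\sqrt{rs/d}$.

**The cases $\psi_{\rm sp}=1$ and $\psi_{\rm col}=1$.** Take $\lambda=2\nu$, with $\tau=2d$ and $\tau=2\sqrt d$ respectively. Then $\|Z\|_F\le1/2$, which forces $\widehat\Theta=0$. By (5), $\widehat\Gamma-\Gamma^\star=\Theta^\star+W-\lambda Z$. Hence $e\le2\alpha+3\nu+\nu\le6\alpha$. ∎

### 4.4 Proof of Theorem 3

All three bounds come from one lemma: the certificate of an accurate estimate must be close to the polar factor of the truth.

**Lemma 3.** *Let $\Theta^\star=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition. For every $\widehat\Theta$ and every $Z\in\partial\|\widehat\Theta\|_N$,*
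$$6\|\widehat\Theta-\Theta^\star\|_F^2\ge\sum_i\sigma_i^2\,\|v_i-Z^Tu_i\|_2^2.\tag{21}$$

*Proof.* The Araki–Yamagami inequality [2] states that
$$\|(X_1X_1^T)^{1/2}-(X_2X_2^T)^{1/2}\|_F\le\sqrt2\,\|X_1-X_2\|_F$$
for all square matrices $X_1,X_2$. Put $P^\star=(\Theta^\star\Theta^{\star T})^{1/2}$. By (13),
$$\sum_i\sigma_iu_i(v_i-Z^Tu_i)^T=\Theta^\star-P^\star Z=-\Delta+(P-P^\star)Z.$$
The right side has Frobenius norm at most $(1+\sqrt2)\|\Delta\|_F$, and $(1+\sqrt2)^2<6$. ∎

In each part of the theorem we may assume that $e<\alpha$, since otherwise there is nothing to prove.

#### 4.4.1 Lower bounds for elementwise sparsity

**Construction.** We combine about $r/2$ copies of Example 1 with one block in the spirit of Example 2. Put $a=\alpha/d$. Let $n$ be the power of four in $(d/16,d/4]$. Let $\rho$ be the largest power of four not exceeding $\min\{(r-1)/2,n\}$. Then $n\ge4$ and $\rho\asymp r$.

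For part (a), set
$$q=\min\{s,n\},\qquad h=\min\{\lfloor s/q\rfloor,n\},\qquad\tau_0=\max\big\{\sqrt{qh},\ (q^2h/\rho)^{1/3}\big\}.$$
Then $q\asymp\min\{s,d\}$, $s/256\le qh\le s$ and $\tau_0\ge2$. Further, let
$$m=\min\{\lfloor\tau_0/2\rfloor,\ n/\rho\},\qquad\beta=a\sqrt{mn}/3.$$

We need three $n\times\rho$ matrices with orthonormal columns. The columns of $X$ are the normalized indicators of $\rho$ disjoint sets of size $m$. The matrices $U$ and $V$ have entries $\pm n^{-1/2}$, and $UV^T$ has entries $\pm\sqrt\rho/n$.

To build $U$ and $V$, let $H$ be a $4\times4$ orthogonal matrix with entries $\pm\frac12$. Obtain $H'$ by negating its first column $w$. Then $HH'^T=I-2ww^T$ also has entries $\pm\frac12$. For $\rho=4^j$, take the Kronecker products of $H^{\otimes j}$ and of $H'^{\otimes j}$ with the constant unit vector in $\mathbb R^{n/\rho}$.

Write $\mathbf 1_q\in\mathbb R^n$ for the indicator of the first $q$ coordinates. Using $n\times n$ blocks and padding with zeros, define
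$$\Theta^\star=\begin{bmatrix}0&2\beta XV^T&0&0\\2\beta UX^T&3\beta UV^T&0&0\\0&0&a\mathbf 1_q\mathbf 1_n^T&0\end{bmatrix},\qquad
\Gamma^\star=\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&0&0&\alpha\mathbf 1_q\mathbf 1_h^T\end{bmatrix}.$$
The rank of $\Theta^\star$ is $2\rho+1\le r$. Its non-zero entries have magnitude $2a/3$, $a\sqrt{\rho m/n}$ or $a$. Since $\rho m\le n$, the pair lies in $\mathcal F_{\rm sp}(r,s,\alpha)$.

**Case $\tau\ge\tau_0$.** The first two block rows of $\Theta^\star$ are a sum of $\rho$ rank-two matrices with mutually orthogonal row and column spaces. In the bases given by the $i$th columns of $(X,U)$ and $(X,V)$, the $i$th summand and its polar factor $O_i$ are
$$\beta\begin{bmatrix}0&2\\2&3\end{bmatrix}\qquad\text{and}\qquad\frac15\begin{bmatrix}-3&4\\4&3\end{bmatrix}.$$
Its singular values are $4\beta$ and $\beta$.

Let $x_i\in\mathbb R^d$ be the $i$th column of $X$, placed in the first block. It lies in the column space of the $i$th summand. The two singular triples of that summand therefore contribute at least $\beta^2\|(O_i-Z)^Tx_i\|_2^2$ to (21). Now
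$$x_i^TO_ix_i=-3/5,\qquad|x_i^TZx_i|\le\|x_i\|_1^2/\tau=m/\tau\le1/2.$$
Hence
$$6e^2\ge\rho\beta^2/100\gtrsim a^2n\min\{\rho\tau_0,n\}.\tag{22}$$

**Case $\tau<\tau_0$.** Since $e<\alpha$, the matrix $\widehat\Gamma$ is positive on the support of $\Gamma^\star$. Thus $Z=1/\tau$ on that $q\times h$ block. The bound $\|Z\|_{\rm op}\le1$ then forces $\tau\ge\sqrt{qh}$, and so $\tau_0^3=q^2h/\rho$.

The third block row of $\Theta^\star$ gives a singular triple $(\sigma,u,v)$ with $\sigma=a\sqrt{qn}$. On each of the $h$ corrupted columns, $v$ vanishes and $Z^Tu$ equals $\sqrt q/\tau$. By (21),
$$6e^2\ge a^2qn\cdot qh/\tau_0^2=a^2n\rho\tau_0.$$

In both cases, $e^2\gtrsim a^2n\min\{\rho\tau_0,n\}\asymp\alpha^2\psi_{\rm sp}$. This proves part (a).

For part (b), use the same construction with $q=h=\tau_0=\min\{k,n\}$. The second case is now impossible, because it forces $\tau\ge\sqrt{qh}=\tau_0$. The claim follows from (22).

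#### 4.4.2 Lower bounds for columnwise sparsity

Put $b=\alpha/\sqrt d$, $n=\lfloor d/3\rfloor$, $\rho=\min\{r-1,n\}$ and $h=\min\{s,n\}$. Let
$$m=\Big\lfloor\min\big\{\sqrt{hn/\rho},\ n/\rho\big\}\Big\rfloor\ge1.$$
Choose disjoint sets of columns: $J_0$ of size $n$, $J_1,\dots,J_\rho$ of size $m$, and $J$ of size $h$. For orthonormal vectors $u_0,\dots,u_\rho$, define
$$\Theta^\star=b\sum_{i=0}^\rho u_i\mathbf 1_{J_i}^T,\qquad\Gamma^\star=2\alpha\,u_0\mathbf 1_J^T.$$
This pair lies in $\mathcal F_{\rm col}(r,s,\alpha)$.

Suppose that $\tau\ge2\sqrt m$. Then every entry of $Z^Tu_i$ has magnitude at most $1/(2\sqrt m)$. The terms $i\ge1$ of (21) give $6e^2\ge b^2\rho m/4$.

Suppose instead that $\tau<2\sqrt m$. Since $e<\alpha$, each $j\in J$ satisfies
$$\langle Z_j,u_0\rangle=\frac{\langle\widehat\Gamma_j,u_0\rangle}{\tau\|\widehat\Gamma_j\|_2}\ge\frac1{3\tau}.$$
The term $i=0$ of (21) gives $6e^2\ge b^2nh/(36m)\ge b^2\rho m/36$.

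Finally, $b^2\rho m\asymp\alpha^2\psi_{\rm col}$, which proves part (c). ∎

### 4.5 Proof of Theorem 4

**Part (a).** Rescale the objective so that $\mathcal N(\mathbf e_1\mathbf e_1^T)=1$. Then $\mathcal N\ge\|\cdot\|_{\rm op}$. Let $E_j$ have ones in its first $j$ columns and zeros elsewhere. Set
$$a=\alpha/d,\qquad\theta=\mathcal R(E_h)/\sqrt{hd},\qquad m=\lfloor\sqrt{d/h}\rfloor.$$

Suppose first that $\theta^2\le1/(4m)$. Take $\Theta^\star=aE_{mh}$ and $\Gamma^\star=0$. Compare a solution with the feasible pair $(0,\Theta^\star)$. The triangle inequality and permutation invariance give
$$\|\widehat\Theta\|_{\rm op}\le\mathcal R(\Theta^\star)\le am\,\mathcal R(E_h)=\theta\sqrt m\,\|\Theta^\star\|_{\rm op}\le\tfrac12\|\Theta^\star\|_{\rm op}.$$
Hence $\|\Delta\|_F^2\ge a^2mhd/4\ge(\alpha^2/8)\sqrt{h/d}$.

Suppose now that $\theta^2>1/(4m)$. Take
$$\Theta^\star=a(E_d-E_h)=\sigma uv^T,\qquad\Gamma^\star=LE_h=L\sqrt{hd}\,uw^T.$$
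Here $u,v,w$ are unit vectors, $v\perp w$ and $\sigma\ge\alpha/\sqrt2$. Choose $L$ so that $L\,\mathcal R(E_h)\ge4\mathcal R(X)$ whenever $\|X\|_F\le\alpha$. We may assume that $\|\Delta\|_F\le\alpha$.

By optimality, there is a matrix $Z\in\partial\mathcal N(\widehat\Theta)\cap\partial\mathcal R(\widehat\Gamma)$. Our normalization gives $\|Z\|_{\rm op}\le1$. Since $\widehat\Gamma=LE_h-\Delta$,
$$L\langle Z,E_h\rangle=\mathcal R(\widehat\Gamma)+\langle Z,\Delta\rangle\ge L\,\mathcal R(E_h)-2\mathcal R(\Delta).$$
It follows that $u^TZw\ge\theta/2$.

By unitary invariance, $\langle Z,\widehat\Theta O\rangle$ is maximized over orthogonal matrices $O$ at $O=I$. Hence $Z^T\widehat\Theta$ is symmetric. The identity $w^TZ^T\widehat\Theta v=v^TZ^T\widehat\Theta w$ becomes
$$\sigma\,u^TZw=v^TZ^T\Delta w-w^TZ^T\Delta v\le2\|\Delta\|_F.$$
Therefore $\|\Delta\|_F^2\ge\alpha^2\theta^2/32\ge(\alpha^2/128)\sqrt{h/d}$.

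**Part (b).** Put $\tau^2=2d\sqrt s$ and $a=\alpha/d$, and let $S$ be the support of $\Gamma^\star$. Optimality provides a matrix $Z$ with
$$\|Z\|_F\le1,\qquad\widehat\Theta=\|\widehat\Theta\|_FZ,\qquad\tau Z\in\partial\|\widehat\Gamma\|_1.$$
So $\widehat\Gamma$ has at most $\tau^2$ non-zero entries, and $\widehat\Theta_{ij}\widehat\Gamma_{ij}\ge0$ for all $i,j$.

Off $S$ we therefore have $|\widehat\Theta_{ij}|+|\widehat\Gamma_{ij}|=|\Theta^\star_{ij}|\le a$. The squared error there is at most $a^2\tau^2=2\alpha^2\sqrt s/d$. On $S$,
$$\|\widehat\Theta_S\|_F^2\le\frac s{\tau^2}\big(\alpha^2+\|\widehat\Theta_S\|_F^2\big).$$
Since $s/\tau^2\le1/2$, this gives $\|\widehat\Theta_S\|_F^2\le\alpha^2\sqrt s/d$. The same bound holds for $\|\Theta^\star_S\|_F^2$, so the squared error on $S$ is at most $4\alpha^2\sqrt s/d$. ∎

## 5 Discussion

Spikiness enters [1] both as an assumption on the truth and as a constraint on the estimate, and our results separate these roles. The assumption alone makes principal component pursuit consistent when $r^2s=o(d^2)$, and outlier pursuit consistent when $rs=o(d)$. Without the constraint, no tuning extends these ranges or improves the rates (6).

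The matching bounds concern square matrices with exact rank and sparsity, and they require $\nu\le\alpha$. When $\nu\gg\alpha$, the bounds (9) and (10) and Theorem 3 remain valid, but we do not know the sharp dependence on $\nu$. For evenly spread corruption, we have matched the lower bound only without noise. It would also be useful to extend Theorem 1 to approximately low-rank matrices and to general observation operators, for which Theorem 3 already applies.

## Appendix A: Proof of Lemma 1

We treat rows. Columns follow by transposition. Let $V$ be an orthonormal basis of the row space of $\Theta^\star$. Put $F=\Delta Z^T$, so that $\|F\|_F\le e$. Since $P=\Theta^\star Z^T+F$ and $AFA=F-\Pi_1F-AF\Pi_1$, row $i$ satisfies
$$p_i=(A\Theta^\star Z^TA)_{ii}-(\Pi_1F+AF\Pi_1)_{ii}+\langle R_i,Z_i\rangle+\langle D_i,Z_i\rangle.$$
We bound the four terms in turn.

1. Row $i$ of $A\Theta^\star$ lies in the span of $V$ and has norm at most $b$. The first term is therefore at most $b\|V^TZ^TA\mathbf e_i\|_2$.

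2. Since $\|\Pi_1\mathbf e_i\|_2\le\sqrt\chi$, the second term is at most $\sqrt\chi\,(\|F\mathbf e_i\|_2+\|F^TA\mathbf e_i\|_2)$.

3. The third term vanishes for program (4). For program (2), equation (5) reads $\lambda Z=W-R$, so
$$\langle R_i,Z_i\rangle\le\langle R_i,W_i\rangle/\lambda\le\|R_i\|_2\|W\|_{\rm op}/\lambda\le\|R_i\|_2/\sqrt\tau.$$

4. Where $\Gamma^\star_{ij}=0$, we have $D_{ij}=-\widehat\Gamma_{ij}$ and hence $D_{ij}Z_{ij}=-|D_{ij}|/\tau$. At the other $k_i$ entries, $D_{ij}Z_{ij}\le|D_{ij}|/\tau$. Therefore
$$\langle D_i,Z_i\rangle\le-\frac{\|D_i\|_1}\tau+\frac{2\sqrt{k_i}\,\xi_i}\tau.$$

Let $g_i$ be the sum of the first three bounds. Then (15) holds. Since $\|AZV\|_F^2\le r$,
$$\sum_ig_i^2\le3\big(b^2r+4\chi e^2+\|R\|_F^2/\tau\big).$$
Adding the same bound for columns and using $\chi\tau\le c_0$ gives (16). ∎

## Appendix B: Proof of Lemma 2

This is the usual decomposability argument [1, 12]. Comparing the objective at the solution and at the true pair gives
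$$\tfrac12\|R\|_F^2\le\langle W,\Delta\rangle+\lambda\big(\|\Theta^\star\|_N-\|\widehat\Theta\|_N\big)-\langle W,D\rangle+\mu\big(\mathcal R(\Gamma^\star)-\mathcal R(\widehat\Gamma)\big).$$

Let $U$ and $V$ be orthonormal bases of the column and row spaces of $\Theta^\star$. Put $\Delta''=(I-UU^T)\Delta(I-VV^T)$ and $\Delta'=\Delta-\Delta''$. Then $\Delta'$ has rank at most $2r$, $\|\Delta'\|_F\le e$, and
$$\|\widehat\Theta\|_N\ge\|\Theta^\star\|_N+\|\Delta''\|_N-\|\Delta'\|_N.$$
As $\|W\|_{\rm op}\le\lambda$, the first two terms sum to at most $2\lambda\|\Delta'\|_N\le2\lambda\sqrt{2r}\,e$.

By the definition of $\delta_\mu$, we have $-\langle W,D\rangle\le\mu\mathcal R(D)+\delta_\mu e$. Let $D'$ be the restriction of $D$ to the non-zero entries, or the non-zero columns, of $\Gamma^\star$. Then
$$\mathcal R(D)+\mathcal R(\Gamma^\star)-\mathcal R(\Gamma^\star-D)\le2\mathcal R(D')\le2\sqrt s\,e.$$
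Adding these bounds proves the lemma. ∎
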